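# Scheduling a Tidal Navigation Channel with Extra Anchorages: A Nearly Log-Squared Hardness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Staging anchorages are waiting areas inside a port that absorb the mismatch between a vessel's channel passage and its berthing time. Jia, Li, and Xu (2019) showed that jointly scheduling a tidal channel and these anchorages is strongly NP-hard and, unless P = NP, admits no constant-factor cost guarantee. This paper asks how many extra anchorages an algorithm needs in order to overcome this barrier. Let $N$ bound the size and the integer data of an instance, and suppose that one anchorage suffices to serve every vessel. We prove that serving every vessel with any constant number of anchorages is NP-hard. For every $\varepsilon>0$, no quasi-polynomial-time algorithm can do so with $(\log N)^{2-\varepsilon}$ anchorages, unless all of NP has such algorithms. The hard instances have only incoming vessels, unit travel times, and one sinusoidal tide. The tidal period and the number of distinct drafts grow with $N$. The exponent 2 is best possible: for arbitrary instances, $O(\log^2N)$ copies of each anchorage suffice to match the original optimal cost in time $N^{O(\log N)}$. The tide is also essential: without it, a factor of $O(\log N)$ suffices to serve all incoming vessels under unit travel times, in randomized time polynomial in $N$.

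**Keywords:** port operations; navigation channels; anchorage areas; resource augmentation; hardness of approximation

## 1 Introduction

A tidal port admits a vessel to its navigation channel only when the water is deep enough and the preceding vessel is clear. These conditions may force the vessel into the terminal basin before its planned berthing time, in which case it waits at a staging anchorage. Jia, Li, and Xu (2019) model the joint use of the channel and the anchorages, with the first priority of satisfying every service request. They prove strong NP-hardness and develop a Lagrangian relaxation heuristic. Their experiments show that rejected requests and optimality gaps become much smaller as anchorages are added.

This observation suggests a way around their hardness result, which compares an algorithm and an optimal solution at the same capacity. An algorithm that is given twice, or a hundred times, as many anchorages might always serve every vessel that the optimal solution serves. In this paper, we show that this is impossible under standard complexity assumptions, and we determine the required factor up to lower-order terms.

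Channel scheduling has been studied mainly through formulations and computational methods. Lalla-Ruiz, Shi, and Voß (2018) schedule vessels through tidal waterways. Li and Jia (2019) develop a column-row generation algorithm for seaport traffic, and Jia, Wu, and Meng (2020) add pilot scheduling. We know of no published lower bound for the anchorage model that survives a multiplication of the capacity.

Such bounds exist for other scheduling problems. Chuzhoy and Naor (2006) prove $\Omega(\log\log n)$ hardness for machine minimization with alternative job intervals. For vector scheduling in dimension $d$, Chekuri and Khanna (2004) exclude constant factors and Sandeep (2021) excludes $(\log d)^{1-\varepsilon}$.

The closest problems are robust paths and matchings, in which every edge of an arbitrary graph consumes an arbitrary vector of resources. Kasperski and Zieliński (2009) and Makarychev, Ovsiankin, and Tani (2024) prove nearly logarithmic lower bounds. Bamas, Li, and Rohwedder (2025) give a polylogarithmic quasi-polynomial-time approximation for robust bipartite matching, and Li, Xu, and Zhang (2024) give a log-squared one for robust paths. We recall, but have not confirmed, that a later version of the last paper also contains a $\log^{2-\varepsilon}$ lower bound. We therefore claim no priority for this exponent on unrestricted graphs.

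Lower bounds on unrestricted graphs do not carry over directly to a port. With identical anchorages, a vessel consumes a single resource during a single interval. Moreover, tidal windows are nested: a vessel that can pass at one water level can pass at every higher level within its time range. The vessel-to-slot graph thus contains many edges that a reduction would like to omit.

Our contribution has two parts. The main part is a nearly log-squared lower bound that holds despite these restrictions. We arrange alternative choices at different water levels, so that the unwanted edges can change a choice in only one direction. Each choice then changes a bounded number of times, and repeating all constraints often enough leaves one repetition in which no choice changes. We combine this device with recursive composition, an idea due to Halperin and Krauthgamer (2003) and used for robust paths by Kasperski and Zieliński (2009). The second part consists of two upper bounds, assembled from known techniques, which show that the exponent cannot be raised and the tide cannot be removed.

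Section 2 defines the problem and states the three theorems. Section 3 constructs the hard instances, Section 4 describes the algorithms, and Section 5 concludes. All proofs are given in the appendix.

## 2 Problem Definition and Complexity

We use problem **P** of Jia, Li, and Xu (2019). There are $n$ vessels, $m\ge1$ staging anchorages, and time points $0,1,\dots,T$. All data are nonnegative integers, apart from the water levels that define the tidal windows. A solution obeys the following rules.

- **Channel.** The incoming lane and the outgoing lane each admit at most one vessel per time point. A vessel entering at time $t$ needs $[t,t+\bar\tau]$ to lie in one of its tidal windows.
- **Incoming vessels.** Vessel $i$ enters at a time $t\ge A_i$ and berths at a time $g\in[B_i,\bar B_i]$, at cost $C_{1i}(g-B_i)$. Either it sails directly, with $g=t+\bar\tau+\tau_{0,b(i)}$, or it occupies one anchorage $k$ during the nonempty interval $[t+\bar\tau+\tau'_{0k},\,g-\tau''_{k,b(i)}]$.
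- **Outgoing vessels.** Vessel $i$ unberths at $E_i$ and enters at a time $t$, at cost $C_{2i}\max\{0,t+\bar\tau-D_i\}$. Either $t=E_i+\tau_{0,b(i)}$, or it occupies one anchorage $k$ during the nonempty interval $[E_i+\tau''_{k,b(i)},\,t-\tau'_{0k}]$.
- **Rejection.** Any vessel $i$ may instead be rejected at cost $C_{0i}$.
- **Anchorages.** All stays lie within the horizon, and each anchorage holds at most one vessel per time point.

Let $Z^*$ be the minimum total cost. Let $N$ be the maximum of $2$, $n$, $m$, $T$, and all integers in the input. Running times are measured in $N$, so our lower bounds also cover pseudo-polynomial methods. *Quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

A *$\Gamma$-solution* obeys the same rules, except that each anchorage may hold $\Gamma$ vessels at a time. Since stays are intervals, for integer $\Gamma$ this is equivalent to having $\Gamma$ copies of each anchorage. A solution is *complete* if it rejects no vessel.

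A *unit instance* has only incoming vessels, all travel times equal to 1, $C_{1i}=1$, and $\bar B_i\le T$. Its anchorages are therefore identical. Problem $\mathbf{Gap}(\Gamma)$ asks us to distinguish unit instances that have a complete 1-solution from those that have no complete $\Gamma(N)$-solution.

**Theorem 1** *Fix any $m\ge1$, for example $m=1$. Consider unit instances with $m$ anchorages whose tidal windows come from one sinusoidal water level. The period and the drafts are part of the input.*

*(i) For every constant $\Gamma\ge1$, $\mathbf{Gap}(\Gamma)$ is NP-hard in the strong sense.*

*(ii) For every $\varepsilon\in(0,1)$, $\mathbf{Gap}((\log N)^{2-\varepsilon})$ has no quasi-polynomial-time algorithm, unless every problem in NP has one.*

*(iii) If $\Gamma(N)\ge1$ and $\Gamma(N)=o\big(\log^2N/(\log\log N)^4\big)$, then $\mathbf{Gap}(\Gamma)$ has no quasi-polynomial-time algorithm, unless the Exponential Time Hypothesis (Impagliazzo and Paturi 2001) fails.*

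**Remark 1** *The proof sets $C_{0i}=(nT)^\kappa=N$ for an arbitrary fixed integer $\kappa\ge2$. A complete solution then costs at most $N^{1/\kappa}$, while an incomplete one costs at least $N$. Hence, in each case of Theorem 1 and for every fixed $\delta>0$, it is equally hard to find a $\Gamma$-solution of cost at most $N^{1-\delta}Z^*$. The cost inapproximability in Remark 1 of Jia, Li, and Xu (2019) thus persists when the capacity is multiplied by $\Gamma$.*

The next theorem shows that the exponent 2 is exact for quasi-polynomial time.

**Theorem 2** *For every instance of **P**, an $O(\log^2N)$-solution of cost at most $Z^*$ can be found deterministically in time $N^{O(\log N)}$.*

The last theorem shows that the lower bound depends on the tide.

**Theorem 3** *Suppose that a unit instance has a complete 1-solution and that every vessel has the tidal window $[0,T]$. Then a randomized algorithm with running time polynomial in $N$ finds a complete $O(\log N)$-solution with probability at least $1/2$.*

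## 3 Construction of the Hard Instances

In this section, we first describe a class of directed graphs that a tidal channel can simulate. We then derive a family of tests from Label Cover, and finally embed these tests recursively in such a graph.

### 3.1 Relays and Their Port Instances

A *relay* consists of positions $1,\dots,L$, where $L\ge2$, with the following data:

- Each position $p$ has a *station* $x(p)\in\{0,\dots,X-1\}$.
- Each position $p<L$ has a *pointer* $s(p)$ with $p<s(p)\le L$.
- Some positions $p<L$ are *marked*, and these satisfy $x(s(p))=x(p)-1$.

Let $W(p)$ be the set of stations between $x(p)$ and $x(s(p))$, inclusive. For $p<L$ and $q\ne p$, there is an arc $p\to q$ exactly when
$$q\le s(p)\quad\text{and}\quad x(q)\in W(p). \tag{1}$$
In particular, $p\to s(p)$ is an arc. An arc $p\to q$ is a *waiting arc at station $x(q)$* if $p$ is marked and $x(q)=x(p)-1$. A *route* is a simple directed path from 1 to $L$. Its *congestion* is the largest number of its waiting arcs at one station.

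A station represents a tidal cycle, and a position represents a channel slot on the ebb of that cycle. Later positions have less water. The two conditions in (1) then express a vessel's draft and its time range. A route is a chain in which each vessel takes the slot of the next.

**Lemma 1** *From a relay, one can construct in time polynomial in $L$ and $X$ a unit instance with a sinusoidal tide and $n<T=(2L+4)X$ that has the following property. For all positive integers $m$ and $\Gamma$, the instance with $m$ anchorages has a complete $\Gamma$-solution if and only if the relay has a route of congestion at most $\Gamma m$.*

### 3.2 Label Cover and Its Tests

A Label Cover instance has a bipartite graph with vertex set $J=J_1\cup J_2$ and edge set $\mathcal E\ne\emptyset$. It also has labels $1,\dots,w$ and a map $\pi_e$ on the labels for each edge $e$. A labeling $\sigma$ *satisfies* $e=(u,v)\in J_1\times J_2$ if $\pi_e(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998); see Sandeep (2021, Theorem 2.7).

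> Given a 3SAT formula of size $\nu$ and an integer $r\ge1$, one can construct a Label Cover instance in time $\nu^{O(r)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $2^{-r}$ of the edges.

We may assume that both sides have $w\ge2$ labels and that $w$ is a power of two. To achieve this, duplicate labels on $J_1$, and add labels on $J_2$ that are not the image of any label.

The following tests are a variant of the partition systems of Lund and Yannakakis (1994). Take a Hadamard matrix of order $w$, that is, a $\pm1$ matrix with orthogonal rows. A *test* is a pair $\rho=(e,f)$, where $e=(u,v)$ is an edge and $f$ is a row of the matrix or its negative. There are $R=2w|\mathcal E|$ tests.

The vertex-label pair $(u,a)$ *meets* $\rho$ if $f(\pi_e(a))=1$, and $(v,a)$ meets $\rho$ if $f(a)=-1$. No other pair meets $\rho$. The *load* of a labeling $\sigma$ on $\rho$ is the number of vertices $j$ for which $(j,\sigma(j))$ meets $\rho$.

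**Lemma 2** *(a) A labeling that satisfies every edge has load 1 on every test.*

*(b) Suppose that every labeling satisfies less than a fraction $1/z^2$ of the edges. Then any $z$ labelings, not necessarily distinct, have total load at least $z+\sqrt{z/2}$ on some test.*

### 3.3 The Recursive Relay

Fix a depth $H\ge2$ and put $\bar z=(H+1)^2$. Construct the Label Cover instance with the least $r$ such that $2^r>\bar z^2$. Set
$$K=\bar z\,|J|\,w,\qquad \bar c=KR.$$
We define relays $\mathcal R_0,\dots,\mathcal R_H$, where $\mathcal R_h$ has $L_h$ positions and $X_h$ stations.

Relay $\mathcal R_0$ has $2m$ positions and two stations. Odd positions are marked and lie at station 1, even positions lie at station 0, and $s(p)=p+1$. Its only route is $1,2,\dots,2m$, which has $m$ waiting arcs at station 0.

For $h\ge1$, relay $\mathcal R_h$ is built as follows.

**Columns.** Divide the stations into consecutive columns $0,1,\dots,\bar c+1$. Columns $0$ and $\bar c+1$ have one station each, and every other column has $X_{h-1}$ stations. Split columns $1,\dots,\bar c$ into $K$ consecutive *rounds* of $R$ columns. Within each round, assign one column to each test.

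**Cells.** For each vertex $j$, label $a$, and column $c$, create a cell $(j,a,c)$. If $1\le c\le\bar c$ and $(j,a)$ meets the test of column $c$, the cell is a copy of $\mathcal R_{h-1}$ shifted to the stations of that column. Otherwise, it is one unmarked position at the first station of the column.

**Order of positions.** *Track* $(j,a)$ lists the cells $(j,a,0),\dots,(j,a,\bar c+1)$ in this order. *Block* $j$ lists an *entry* position in column 0, then the tracks $(j,1),\dots,(j,w)$, and then an *exit* position in column $\bar c+1$. The relay lists the blocks one after another. Entries and exits are unmarked.

**Pointers.** Copies keep their own pointers and marks. The remaining pointers are:

- The entry of block $j$ points to cell $(j,w,0)$.
- For $c\le\bar c$, the last position of $(j,a,c)$ points to the first position of $(j,a,c+1)$.
- Cell $(j,a,\bar c+1)$ points to the exit of block $j$.
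- The exit of each block but the last points to the next entry.

The intended route picks one track in each block. However, rule (1) also lets a route leave its track for one with a smaller label, and even land in the middle of a copy. The next lemma controls these moves.

**Lemma 3** *Let $h\ge1$. For every route of $\mathcal R_h$ and every vertex $j$, there are labels $a_0\ge a_1\ge\dots\ge a_{\bar c}$ with the following property. If $a_{c-1}=a_c$ and cell $(j,a_c,c)$ is a copy of $\mathcal R_{h-1}$, then the route contains a route of this copy as a subpath.*

Each block is therefore spoiled in at most $w-1$ columns. The number of rounds is large enough that, even for $\bar z$ routes at once, some round is spoiled nowhere. In that round the routes define labelings, and Lemma 2 applies.

**Lemma 4** *If the formula is satisfiable, $\mathcal R_H$ has a route of congestion $m$. Otherwise, every route of $\mathcal R_H$ has congestion at least $m(1+H/4)^2$.*

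The congestion grows quadratically in $H$, while the logarithm of the instance size grows almost linearly in $H$. This yields Theorem 1.

## 4 Upper Bounds

### 4.1 Search with Adaptive Multipliers

The algorithm for Theorem 2 keeps the assignment structure and the anchorage multipliers of Jia, Li, and Xu (2019), but revises the multipliers during the search. It combines the recursive greedy method of Chekuri and Pál (2005), exponential weights as in Plotkin, Shmoys, and Tardos (1995), and improvement of a matching in a few large steps as in Bamas, Li, and Rohwedder (2025).

Form a bipartite multigraph between vessels and $S=n+2(T+1)$ *slots*. There is one slot for each lane and time point, and one private rejection slot for each vessel. Each way of serving or rejecting a single vessel is an edge $e$. It has an integer cost $c(e)\in[0,2N^2]$ and a 0-1 vector $a(e)$, indexed by the set $Q$ of anchorage-time pairs, that records the vessel's stay. Add $2(T+1)$ dummy vessels, joined to every slot by edges with zero cost and zero vector.

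The $\Gamma$-solutions now correspond to the perfect matchings $M$ with $a(M)\le\Gamma$ in every coordinate. Let $M_0$ be a perfect matching that rejects every vessel. Then $a(M_0)=0$ and $c(M_0)\le N^2$.

The *exchange digraph* of a perfect matching $M$ has the slots as nodes. Suppose that $M$ matches a vessel to slot $u$ by edge $e'$. Each edge $e$ from this vessel to a slot $v$ gives an arc $u\to v$ with vector $a(e)$ and *gain* $c(e')-c(e)$. Loops are allowed. For a walk $\omega$, let $a(\omega)$ and $g(\omega)$ be its total vector and total gain. A walk with at most $S$ arcs has $|g(\omega)|\le G:=2N^2S$.

Let $\bar h=\lceil\log_2S\rceil$ and $\eta=1/(4\bar h)$. Given positive weights $\lambda$ on $Q$ and $y$ on the slots, let $y(\omega)$ be the total weight of the heads of the arcs of $\omega$. Define
$$\lambda^\omega_q=\lambda_q(1+\eta)^{a_q(\omega)},\qquad
\phi_\lambda(\omega)=y(\omega)+\frac1\eta\sum_{q}(\lambda_q^\omega-\lambda_q),\qquad
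\ell_\lambda(\omega)=y(\omega)+\sum_q\lambda_qa_q(\omega).$$

Procedure $\mathrm{Search}(u,v,g,h,\lambda)$ returns a candidate walk that minimizes $\phi_\lambda$, and fails if there is no candidate. For $h=0$, the candidates are the walks from $u$ to $v$ with gain $g$ and at most one arc. For $h\ge1$, they are the concatenations of
$$\omega_1=\mathrm{Search}(u,u',g',h-1,\lambda)\quad\text{and}\quad
\omega_2=\mathrm{Search}(u',v,g-g',h-1,\lambda^{\omega_1}),$$
over all slots $u'$ and integers $g'$ with $|g'|,|g-g'|\le G$.

**Lemma 5** *Let $h\le\bar h$. Suppose that a walk $\omega^*$ from $u$ to $v$ has gain $g$, at most $\min\{2^h,S\}$ arcs, and $a(\omega^*)\le1$. Then $\mathrm{Search}(u,v,g,h,\lambda)$ returns a walk $\omega$ with $\phi_\lambda(\omega)\le2\ell_\lambda(\omega^*)$.*

For $\Delta>0$ and a walk of positive gain, let $\theta(\omega)=\min\{g(\omega)/\Delta,1\}$.

**Lemma 6** *Suppose that $\lambda$ and $y$ each sum to 1 and that $0<\Delta\le c(M)-Z^*$. Then one can find in time $N^{O(\log N)}$ a simple cycle $\omega$ of positive gain with $\phi_\lambda(\omega)\le4\theta(\omega)$.*

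For an integer target cost $Z$, the algorithm runs as follows.

Step 1: Set $M\leftarrow M_0$ and $\lambda_q\leftarrow1$ for all $q$.

Step 2: Set $\Delta\leftarrow c(M)-Z$. If $\Delta\le0$, return $M$. Otherwise, start a *phase* with $\Theta\leftarrow0$ and $y_v\leftarrow1$ for all $v$.

Step 3: Run the procedure of Lemma 6 with normalized copies of $\lambda$ and $y$. Abort if it finds no cycle with the stated property. Otherwise, for the cycle $\omega$ found, set $\lambda\leftarrow\lambda^\omega$, double $y$ on the nodes of $\omega$, and add $\theta(\omega)$ to $\Theta$. Repeat this step until $\Theta\ge\ln S$.

Step 4: Replace $M$ by a cheapest perfect matching among the edges of $M$ and the edges of this phase's cycles. Go to Step 2.

We try $Z=0,1,\dots,c(M_0)$ and output the first matching returned.

### 4.2 Ports without Tidal Restrictions

For a unit instance, let $d_i=\bar B_i-2$ and $\beta_i=B_i-2$. Without tides, vessel $i$ may enter at any $t\in[A_i,d_i]$. It can sail directly if $t\ge\beta_i$. Otherwise, it needs an anchorage at time $u+2$ for each $u$ with $t\le u<\beta_i$, and at no other time if it berths at $B_i$.

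Write $F_i(u)=\sum_{t\le u}x_{it}$. A complete 1-solution gives a solution of the linear system
$$x_{it}\ge0\ \ (A_i\le t\le d_i),\qquad \sum_tx_{it}=1,\qquad\sum_ix_{it}\le1,\qquad\sum_{i:\,\beta_i>u}F_i(u)\le m. \tag{2}$$
The algorithm for Theorem 3 solves (2) and applies randomized rounding (Raghavan and Thompson 1987) to the arrival times. Let $\Lambda=\lceil8\ln(4(T+1)^2)\rceil$. Draw $\xi_i$ independently and uniformly from $(0,1]$, let $u_i$ be the least $u$ with $\Lambda F_i(u)\ge\xi_i$, and put
$$A_i'=\max\{A_i,\min\{\beta_i,u_i\}\}.$$
The algorithm then matches the vessels to distinct entry times in the intervals $[A_i',d_i]$.

## 5 Conclusions

We have shown that extra anchorages do not remove the worst-case difficulty of tidal channel scheduling. Unless P = NP, no refinement of the Lagrangian heuristic, and no other method running in time polynomial in $N$, is guaranteed to serve all vessels of a serviceable instance with a constant multiple of the capacity. For quasi-polynomial time, the required multiple is $(\log N)^{2}$ up to a factor $(\log N)^{o(1)}$, unless NP has quasi-polynomial-time algorithms. Nested tidal windows alone produce this difficulty, since the anchorages can be identical and all travel times equal.

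These are worst-case results, and they are consistent with the good computational performance reported by Jia, Li, and Xu (2019). Our instances use a long tidal period and many distinct drafts. Future research could determine the required multiple when the number of drafts is fixed. Another question is whether the factor $O(\log N)$ in Theorem 3 can be replaced by a constant.

## Appendix: Proofs

### Proof of Lemma 1

Let $\Pi=2L+4$ and $T=\Pi X$, and let the water level at time $t$ be $16+1.5\cos(2\pi t/\Pi)$. Associate with position $q$ the time $t_q=\Pi x(q)+q$. These times are distinct and at most $T-2$. We create two kinds of vessels.

For each $t\in\{0,\dots,T-2\}\setminus\{t_2,\dots,t_L\}$, create a *filler* with tidal window $[0,T]$, arrival time $t$, and $B=\bar B=t+2$. Every vessel needs at least two time units from channel entry to berthing. A served filler must therefore enter at $t$ and sail directly.

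For each position $p<L$, with $W(p)=\{a,\dots,b\}$, create a vessel $p$ with
$$A_p=a\Pi,\qquad \bar B_p=b\Pi+L+2,\qquad
B_p=\begin{cases}a\Pi+2,&\text{if $p$ is unmarked;}\\ b\Pi+2,&\text{if $p$ is marked.}\end{cases}$$
Its required depth is the water level at time $s(p)+1$. Since $s(p)+1<\Pi/2$, its tidal windows are the intervals $[k\Pi-s(p)-1,\,k\Pi+s(p)+1]\cap[0,T]$ for integers $k$. In total, $n=T-1$.

Consider entry of vessel $p$ at time $t_q$. The rising tide of the next cycle is out of reach, because $q\le L<\Pi-s(p)-1$. So $[t_q,t_q+1]$ lies in a tidal window exactly when $q\le s(p)$. Also, $A_p\le t_q\le\bar B_p-2$ exactly when $x(q)\in W(p)$. These are the two conditions in (1).

If both conditions hold, vessel $p$ can sail directly unless $t_q+2<B_p$. This happens exactly when $p\to q$ is a waiting arc. In that case $x(q)=a=b-1$. The vessel must occupy an anchorage throughout $[a\Pi+q+2,\,(a+1)\Pi+1]$, and this stay suffices. The stay contains the time $(a+1)\Pi$ and is contained in
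$$I_a=[a\Pi+3,\,(a+1)\Pi+1].$$
The intervals $I_a$ are pairwise disjoint.

Suppose that a complete $\Gamma$-solution exists. All entries occur by time $T-2$, and the fillers use every such time except $t_2,\dots,t_L$. Hence vessel $p$ enters at $t_{\mu(p)}$ for a bijection $\mu:\{1,\dots,L-1\}\to\{2,\dots,L\}$. Since $\mu$ is injective and 1 is not in its image, the sequence $1,\mu(1),\mu(\mu(1)),\dots$ has no repetition and ends at $L$. It is thus a route. The vessels on its waiting arcs at station $a$ are all at anchor at time $(a+1)\Pi$, so there are at most $\Gamma m$ of them.

Conversely, take a route of congestion at most $\Gamma m$. For each of its arcs $p\to q$, let vessel $p$ enter at $t_q$. Let each vessel $p$ not on the route enter at $t_p$, which is allowed because $p\le s(p)$ and $x(p)\in W(p)$. These times are distinct and lie in $\{t_2,\dots,t_L\}$. Only the vessels on waiting arcs need an anchorage, and at most $\Gamma m$ of them stay within each $I_a$. Assigning at most $\Gamma$ of these to each anchorage gives a complete $\Gamma$-solution. ∎

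### Proof of Lemma 2

The load of $\sigma$ on $(e,f)$, where $e=(u,v)$, equals
$$1+\tfrac12\big(f(\pi_e(\sigma(u)))-f(\sigma(v))\big). \tag{3}$$
This proves (a).

For (b), let the labelings be $\sigma_1,\dots,\sigma_z$. Consider the $z^2$ labelings that agree with some $\sigma_i$ on $J_1$ and with some $\sigma_{i'}$ on $J_2$. Each satisfies less than a fraction $1/z^2$ of the edges, so some edge $e=(u,v)$ is satisfied by none of them. For each label $b$, put
$$d_b=|\{i:\pi_e(\sigma_i(u))=b\}|-|\{i:\sigma_i(v)=b\}|.$$
For no $b$ are both sets nonempty. Hence $\sum_bd_b^2\ge\sum_b|d_b|=2z$.

By orthogonality, the average of $\langle f,d\rangle^2$ over the rows $f$ of the Hadamard matrix is $\sum_bd_b^2$. Some row or negated row therefore has $\langle f,d\rangle\ge\sqrt{2z}$. By (3), the total load on $(e,f)$ is $z+\langle f,d\rangle/2\ge z+\sqrt{z/2}$. ∎

### Proof of Lemma 3

Let $p^*$ be an entry or an exit. Every $p<p^*$ has $s(p)\le p^*$, so no arc leads from a position before $p^*$ to a position after it. A route therefore visits $p^*$ and visits only smaller positions before doing so. Being simple, it visits only larger positions afterwards. Consequently, the part of the route from the entry to the exit of block $j$ stays within that block.

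The first arc of this part leads to a cell $(j,a,0)$, because the entry has $W=\{0\}$. Now consider an arc of this part whose tail $p$ lies in cell $(j,a,c)$.

(A) Suppose $c\le\bar c$ and $p$ is not the last position of its cell. Then $s(p)$ lies in the same cell, and $W(p)$ lies in column $c$. The head lies in a cell $(j,a',c)$ with $a'\le a$.

(B) Suppose $c\le\bar c$ and $p$ is the last position of its cell. Then $s(p)$ is the first position of $(j,a,c+1)$, and $W(p)$ lies in columns $c$ and $c+1$. The head lies in one of these two columns, on a track with label $a'\le a$. If it lies in column $c+1$ and $a'=a$, then it is $s(p)$.

(C) Suppose $c=\bar c+1$. Then the head also lies in column $\bar c+1$.

Thus the route passes through the columns in order, without skipping or returning to any. The label of its track never increases before it reaches column $\bar c+1$. For $0\le c\le\bar c$, let $a_c$ be the label of the last position that it visits in column $c$. Then $a_0\ge\dots\ge a_{\bar c}$.

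Suppose that $a_{c-1}=a_c=a$. All positions visited in column $c$ then belong to cell $(j,a,c)$. By (B), the first of them is the first position of the cell. By (A), the last of them is the last position of the cell. If the cell is a copy of $\mathcal R_{h-1}$, the arcs used in between are arcs of that copy, since rule (1) is invariant under shifts. They form a route of the copy. ∎

### Proof of Lemma 4

Suppose that the formula is satisfiable, and let $\sigma$ satisfy every edge. We build a route of congestion $m$ in $\mathcal R_h$ by induction on $h$. The case $h=0$ was noted in Section 3.3.

For $h\ge1$, move in each block $j$ from the entry to cell $(j,\sigma(j),0)$. This is an arc, because the cell lies at station 0 and does not come after $(j,w,0)$. Follow track $(j,\sigma(j))$ to the exit, using pointers between cells and the inductive route inside each copy. Then follow the pointer to the next entry. By Lemma 2(a), the resulting route traverses exactly one copy in each of the columns $1,\dots,\bar c$. Waiting arcs occur only inside copies, and different columns have disjoint stations. Hence the congestion is $m$.

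Now suppose that the formula is unsatisfiable, and fix a route of $\mathcal R_H$. Call a copy of a smaller relay, at any depth of the construction, *traversed* if the fixed route contains a route of that copy as a subpath. Let $z_i=\lceil(1+i/4)^2\rceil$, so that $z_i\le\bar z$ for $i\le H$. We claim that for $i=0,\dots,H$, there are $z_i$ distinct traversed copies of $\mathcal R_{H-i}$ that occupy the same stations. For $i=0$, take $\mathcal R_H$ itself.

Assume the claim for some $i<H$. The $z_i$ copies share the same columns and rounds. Apply Lemma 3 to each of these copies and each vertex $j$. This gives $z_i|J|$ nonincreasing label sequences, each of which has $a_{c-1}\ne a_c$ for at most $w-1$ columns $c$. Since $z_i|J|(w-1)<K$, there is a round in which $a_{c-1}=a_c$ holds for every column and every sequence.

Each sequence is constant on this round, so each of the $z_i$ copies defines a labeling. Since $2^{-r}<1/\bar z^2\le1/z_i^2$, Lemma 2(b) gives a test on which these labelings have total load at least $z_i+\sqrt{z_i/2}$. Consider the column of this test in the chosen round. By Lemma 3, each unit of load gives a distinct traversed copy of $\mathcal R_{H-i-1}$ in that column.

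With $\gamma=1+i/4\ge1$, the number of these copies is an integer that is at least
$$\gamma^2+\gamma/\sqrt2\ \ge\ (\gamma+1/4)^2.$$
It is therefore at least $z_{i+1}$, which proves the claim.

For $i=H$, we obtain $z_H$ traversed copies of $\mathcal R_0$ on the same two stations. Together they contribute $mz_H\ge m(1+H/4)^2$ waiting arcs at one station. ∎

### Proof of Theorem 1

Apply Lemma 1 to $\mathcal R_H$, and set $C_{0i}=(nT)^\kappa$ for a fixed integer $\kappa\ge2$. By Lemma 4, the instance has a complete 1-solution if the formula is satisfiable. Otherwise, it has no complete $\Gamma$-solution for any $\Gamma\le H^2/16$.

Since $r=O(\log H)$, the numbers $|J|$, $w$, and $\bar c$ are at most $\nu^{O(\log H)}$. The construction gives
$$L_h\le|J|\big(2+w(2+\bar cL_{h-1})\big)\le5|J|w\bar c\,L_{h-1},\qquad X_h=\bar cX_{h-1}+2.$$
For fixed $m$ and $\kappa$, the reduction therefore takes time $\nu^{O(H\log H)}$, and
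$$N\ge H,\qquad\log N=O(H\log H\log\nu). \tag{4}$$

(i) Take a constant $H\ge4\sqrt\Gamma$. The running time and all numbers in the instance are polynomial in $\nu$.

(ii) Take $H=\lceil(\log\nu)^{2/\varepsilon}\rceil$. By (4), $\log N=O(H^{1+\varepsilon/2}\log H)$, and so
$$(\log N)^{2-\varepsilon}=O\big(H^{2-\varepsilon^2/2}\log^2H\big)=o(H^2).$$
For large $\nu$, an algorithm for the gap problem thus decides the formula. Since $\log N$ is polylogarithmic in $\nu$, a quasi-polynomial running time in $N$ is also quasi-polynomial in $\nu$.

(iii) Suppose that the gap problem can be solved in time $2^{(\log N)^b}$, where $b\ge1$. Take $H=\lceil\nu^{1/(4b)}\rceil$. By (4), $\log N=O(H\log^2H)$. The function $\log^2N/(\log\log N)^4$ is eventually increasing, so its value is $O(H^2)$. Hence $\Gamma(N)=o(H^2)$, and the algorithm decides the formula in time $2^{\nu^{1/4+o(1)}}$. After duplicate clauses are removed, a formula with $k$ variables has size $\nu\le k^{3+o(1)}$. The running time is then $2^{o(k)}$, contrary to the Exponential Time Hypothesis. ∎

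### Proof of Lemma 5

We prove the bound $\phi_\lambda(\omega)\le(1+2\eta)^h\ell_\lambda(\omega^*)$ for all $\lambda$ by induction on $h$. This suffices because $(1+2\eta)^{\bar h}\le e^{1/2}<2$. For $h=0$, the functions $\phi_\lambda$ and $\ell_\lambda$ agree on walks with at most one arc.

For $h\ge1$, split $\omega^*$ into walks $\omega_1^*$ and $\omega_2^*$ with at most $2^{h-1}$ arcs each. Consider the candidate $\omega_1\omega_2$ for the corresponding middle slot and gain. Put $\alpha=(1+2\eta)^{h-1}<2$ and $\lambda'=\lambda^{\omega_1}$. By induction,
$$\phi_\lambda(\omega_1)\le\alpha\ell_\lambda(\omega_1^*),\qquad\phi_{\lambda'}(\omega_2)\le\alpha\ell_{\lambda'}(\omega_2^*).$$
We have $\lambda'\ge\lambda$, $\sum_q(\lambda'_q-\lambda_q)\le\eta\phi_\lambda(\omega_1)$, and $a(\omega_2^*)\le1$. Hence $\ell_{\lambda'}(\omega_2^*)\le\ell_\lambda(\omega_2^*)+\eta\phi_\lambda(\omega_1)$. It follows that
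$$\phi_\lambda(\omega_1\omega_2)=\phi_\lambda(\omega_1)+\phi_{\lambda'}(\omega_2)
\le(1+\alpha\eta)\phi_\lambda(\omega_1)+\alpha\ell_\lambda(\omega_2^*)\le(1+2\eta)\alpha\,\ell_\lambda(\omega^*).\qquad∎$$

### Proof of Lemma 6

The edges of an optimal 1-solution form node-disjoint cycles in the exchange digraph. Their total gain is $c(M)-Z^*\ge\Delta$, and their total vector is at most 1. Over the cycles of positive gain, the values of $\theta$ thus sum to at least 1, and the values of $\ell_\lambda$ sum to at most 2. One of these cycles has $\ell_\lambda\le2\theta$.

Run $\mathrm{Search}(u,u,g,\bar h,\lambda)$ for all slots $u$ and all $g=1,\dots,G$. By Lemma 5, one call returns a closed walk $\omega$ with $\phi_\lambda(\omega)\le4\theta(\omega)$.

Decompose $\omega$ into simple cycles. The function $k\mapsto(1+\eta)^k-1$ is superadditive, so their values of $\phi_\lambda$ sum to at most $\phi_\lambda(\omega)$. Their gains sum to $g(\omega)$, so the values of $\theta$ over those of positive gain sum to at least $\theta(\omega)$. One of these cycles has the required property.

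The recursion has depth $O(\log N)$ and polynomial branching, which gives the time bound. ∎

### Proof of Theorem 2

By Lemma 6, the run with $Z=Z^*$ does not abort. We show that every run performs polynomially many iterations, and that a returned matching is an $O(\log^2N)$-solution. The first matching returned then has cost at most $Z^*$.

In Step 3, the inequality $\phi\le4\theta$ for the normalized weights implies that $\sum_vy_v$ grows by a factor of at most $1+4\theta$, and that $\sum_q\lambda_q$ grows by a factor of at most $1+4\eta\theta$. Since $1/\Delta\le\theta\le1$, a phase has polynomially many iterations and ends with $\ln S\le\Theta<\ln S+1$.

Suppose that slot $v$ lies on $n_v$ cycles of the phase. Then
$$2^{n_v}\le Se^{4\Theta}\le e^{5\Theta},$$
so $n_v\le8\Theta$. Apply the exchange along each of these cycles to $M$ with weight $1/(8\Theta)$. The result is nonnegative and is therefore a fractional perfect matching. The gains sum to at least $\Delta\Theta$, so its cost is at most $c(M)-\Delta/8$.

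By integrality of the bipartite matching polytope, Step 4 lowers $\Delta$ by at least $\Delta/8$. As $\Delta$ is an integer and is initially at most $N^2$, there are $O(\log N)$ phases. The sum $\bar\Theta$ of $\Theta$ over all phases is thus $O(\log^2N)$.

Let $k_q$ be the sum of $a_q(\omega)$ over all cycles found. Every edge of the final matching comes from $M_0$ or from one of these cycles, so $a_q(M)\le k_q$. Moreover,
$$(1+\eta)^{k_q}=\lambda_q\le|Q|e^{4\eta\bar\Theta}.$$
Using $\ln(1+\eta)\ge\eta/2$, we obtain
$$a_q(M)\le\frac2\eta\ln|Q|+8\bar\Theta=O(\log^2N).$$
All weights are rational numbers of polynomial length, so the total time is $N^{O(\log N)}$. ∎

### Proof of Theorem 3

We use the standard Chernoff bounds for a sum $Y$ of independent indicators. If $\mathbb EY\le\mu$, then $\Pr(Y\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EY=\mu$, then $\Pr(Y\le\mu/2)\le e^{-\mu/8}$. Note that $A_i\le A_i'\le d_i$.

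First consider the anchorages. A vessel that waits at time $u+2$ has $A_i'\le u<\beta_i$, which implies $\xi_i\le\Lambda F_i(u)$. By (2), the number of vessels with $\beta_i>u$ and $\xi_i\le\Lambda F_i(u)$ has mean at most $\Lambda m$. It exceeds $2\Lambda m$ with probability at most $e^{-\Lambda/8}$.

Next consider the matching. By Hall's theorem, it exists if each interval $[a,b]$ contains at most $b-a+1$ of the intervals $[A_i',d_i]$. Only the vessels in
$$I=\{i:d_i\le b,\ \max\{A_i,\beta_i\}\ge a\}$$
can contribute. A vessel $i\in I$ has $A_i'<a$ whenever $\xi_i\le\Lambda F_i(a-1)$. It therefore suffices that at least $k=|I|-(b-a+1)$ vessels of $I$ satisfy this inequality.

The channel constraints in (2) give $\sum_{i\in I}(1-F_i(a-1))\le b-a+1$, that is, $\sum_{i\in I}F_i(a-1)\ge k$. Let $k_0$ be the number of vessels in $I$ with $\Lambda F_i(a-1)\ge1$. These satisfy the inequality with certainty, so we may assume that $k_0<k$.

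The values $F_i(a-1)$ of the other vessels in $I$ sum to at least $k-k_0\ge1$. The number of them that satisfy the inequality thus has mean at least $\Lambda(k-k_0)$. It falls below $k-k_0$ with probability at most $e^{-\Lambda/8}$.

There are at most $2(T+1)^2$ bad events, each of probability at most $1/(4(T+1)^2)$. With probability at least $1/2$, all vessels are therefore matched and at most $2\Lambda m$ of them wait at any time. Their stays are intervals, so they can be assigned to $2\Lambda m$ identical places. This is a complete $2\Lambda$-solution, and $\Lambda=O(\log N)$. ∎
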